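\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Lattice Option Pricing: How Many Grid Points and How Many Refinements?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines, up to a constant in the exponent, how many grid points are needed to price a high-dimensional American option from values of its payoff. The factors follow a diffusion of any dimension whose drift and total volatility are at most one, and the payoff is any 1-Lipschitz function with values in $[0,1]$. If a random grid is drawn before the payoff is seen, then $\exp \Theta (\log ^{2}(1/\varepsilon ))$ points are necessary and sufficient for accuracy $\varepsilon $. If the grid is built in $r\leq \exp \sqrt{\log (1/\varepsilon )}$ adaptive rounds, the number is $\exp \Theta (\log ^{2}(1/\varepsilon )/\log 2r)$. The lower bound holds for every method of interpolation and extends to $r\leq \varepsilon ^{-c}$, so a grid of polynomial size needs polynomially many rounds. It is a worst-case bound, and it uses time-dependent volatilities.
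\end{abstract}

\begin{quotation}
Life must be understood backwards, but it must be lived forwards.

After S\o ren Kierkegaard, ``Journals''
\end{quotation}

\section{Introduction}

Most methods for American options begin by laying down a set of points, such as a lattice, a tree or a bundle of simulated paths. The payoff is evaluated at these points, and the price is extracted from the values. Kargin (2005) argued that a sparse irregular grid can be enough in many dimensions if the interpolation is allowed to adapt to the data. When the fit was poor, he enlarged the grid and started again. He expected the number of points to be polynomial in the dimension, and he left the convergence of the method open.

How large must the grid be if the interpolation is as good as it can possibly be? And how much is gained by returning to add points?

The known general bounds are very large. The random tree of Broadie and Glasserman (1997) is exponential in the number $N$ of exercise dates. The best bound I know that allows arbitrary dimension and many dates is due to Chen and Goldberg (2018). Their nested simulation reaches accuracy $\varepsilon $ at cost $\exp (O(\varepsilon ^{-2}))N^{O(1/\varepsilon )}$.\footnote{For guarantees under further assumptions on transition densities, smoothness or the form of the payoff, see Belomestny, Kaledin and Schoenmakers (2020), Yang and Li (2023), and Gonon (2024).}

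This paper answers both questions for bounded Lipschitz payoffs of diffusions with bounded drift and total volatility. A tree with $\varepsilon ^{-O(\log (1/\varepsilon ))}$ nodes, drawn without looking at the payoff, suffices in every dimension. In the worst case no other grid does better, apart from the constant in the exponent. Building the grid in $r$ rounds divides the exponent by a factor of order $\log 2r$. I prove the upper half of this law for $r\leq \exp \sqrt{\log (1/\varepsilon )}$ and the lower half for $r$ up to a small power of $1/\varepsilon $.

Does adaptive interpolation then make the problem polynomial? Not on this class. Any method that simulates paths of the model, evaluates the payoff along them, and fits something to the results uses one round. This includes the regression of Longstaff and Schwartz (2001) and neural networks trained on such paths. None of these methods can have a polynomial guarantee over the whole class. The bound also limits parallel computation: polynomially many processors, which see the payoff only through its values, need polynomially many steps.

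The algorithm builds on the duality of Rogers (2002) and Haugh and Kogan (2004). Its basic step is a sampled form of the dual iteration of Chen and Glasserman (2007), which is exact after about $N$ steps. Here each step is shown to halve the error bound, whatever $N$ is. The argument is in the spirit of the prophet inequalities of Hill and Kertz (1983).\footnote{Repeated dual improvement is also used by Chen and Goldberg (2018), whose error after $j$ steps is of order $1/j$, and by AmaniHamedani et al.\ (2026).} The lower bound starts from a classical example, a coin tossed just before or just after a decision.\footnote{See Aldous (1981) and Hoover and Keisler (1984). Iterated examples appear in Bartl, Beiglb\"{o}ck and Pammer (2021). Bounding the progress made in one round of queries goes back to Nemirovski (1994).} The new part is to conceal the date of the decision behind another pricing problem.

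Section~2 states the results. Section~3 gives the algorithm for a fixed grid, and Section~4 adds refinements. Section~5 proves the lower bound. Section~6 applies the algorithm to rainbow options, and Section~7 concludes.

\section{Option Pricing and Grids}

Let the factors $X_{t}\in \mathbb{R}^{d}$, $0\leq t\leq 1$, start at a given point and follow
\begin{equation}
dX_{t}=\mu (X_{t},t)dt+\sigma (X_{t},t)dW_{t},\qquad |\mu |\leq 1,\quad \mathrm{tr}\,\sigma \sigma ^{T}\leq 1,  \label{model}
\end{equation}
with Lipschitz coefficients. The discounted payoff $\pi (x,t)$ takes values in $[0,1]$ and satisfies $|\pi (x,t)-\pi (y,s)|\leq |x-y|+|t-s|$. The price is $\sup_{\tau }E\pi (X_{\tau },\tau )$, taken over stopping times.

A method with $r$ \emph{rounds} knows the model but sees $\pi $ only through its values. In each round it lists points $(x,t)$ and receives the payoffs there. The list may depend on random numbers and on the values from earlier rounds. The points may lie anywhere, and computation is unrestricted. The grid is the union of the lists.

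Let $n(\varepsilon ,r)$ be the least $n$ with the following property. For every model (\ref{model}), in every dimension, some method with $r$ rounds and at most $n$ points prices each payoff within $\varepsilon $ with probability at least $3/4$. Below, $c$ and $C$ in estimates denote positive absolute constants, which may change from line to line.

\begin{theorem}
\label{main}For all sufficiently small $\varepsilon $,
\begin{eqnarray}
\log n(\varepsilon ,r) &\leq &C\,\frac{\log ^{2}(1/\varepsilon )}{\log 2r}\qquad \text{if }1\leq r\leq \exp \sqrt{\log (1/\varepsilon )},  \label{upper} \\
\log n(\varepsilon ,r) &\geq &c\,\frac{\log ^{2}(1/\varepsilon )}{\log 2r}\qquad \text{if }1\leq r\leq \varepsilon ^{-c}.  \label{lower}
\end{eqnarray}
The lower bound holds already for a model with at most $1/\varepsilon $ independent driftless factors whose volatilities are deterministic functions of time.
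\end{theorem}

\begin{corollary}
If $\varepsilon $ is small, $p\geq 1$ and $n(\varepsilon ,r)\leq \varepsilon ^{-p}$, then $2r\geq \varepsilon ^{-c/p}$.
\end{corollary}

The upper bound comes from a statement about Bermudan options that needs no regularity. Take a Markov chain $X_{0},\dots ,X_{N}$ on any state space, with the date included in the state. Let $P$ be its transition operator and $Z\in \lbrack 0,1]$ the payoff. The value function satisfies $V=\max (Z,PV)$, with $V=Z$ at maturity.

\begin{theorem}
\label{bermudan}Let $0<\varepsilon \leq 1/2$ and $k=\lceil \log _{2}(4/\varepsilon )\rceil $, and let $0\leq h\leq \sqrt{k}$ be an integer. There is a method with $3^{h}$ rounds and at most $(N/\varepsilon )^{Ck/(h+1)}$ points that finds $V(X_{0})$ within $\varepsilon $ with probability at least $3/4$. The numbers of simulated transitions and arithmetic operations obey the same bound.
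\end{theorem}

To deduce (\ref{upper}), round each stopping time up to a multiple of $1/N$. This changes the expected payoff by at most $2/N+1/\sqrt{N}$. Now apply Theorem \ref{bermudan} with accuracy $\varepsilon /2$, $N=\lceil 36/\varepsilon ^{2}\rceil $ and $h=\min (\lfloor \log _{3}r\rfloor ,\lfloor \sqrt{k}\rfloor )$.

\section{Outline of Algorithm}

It is convenient to work with costs. Consider a Markov chain that terminates in a bounded number of steps. Stopping at $x$ costs $c(x)\geq 0$, and continuing costs $a(x)\geq 0$. The least expected cost is the unique solution of
\begin{equation}
e=\min (c,\,a+Pe),\qquad e=c\text{ at terminal states.}  \label{cost}
\end{equation}
For the option we take $c=1-Z$ and $a=0$, so that $e=1-V$.

A \emph{sample of level} $0$ at $x$ is a random pair in $[0,D]^{2}$ with mean $(c(x),a(x))$. A sample of level $j+1$ at $x$ is made as follows.

1) Simulate a path $x_{0}=x,x_{1},\dots ,x_{T}$ to termination.

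2) At each $x_{s}$, average $K$ independent samples of level $j$. Call the result $(\widehat{c}_{s},\widehat{a}_{s})$.

3) Put $m_{T}=\widehat{c}_{T}$ and $m_{s}=\min (\widehat{c}_{s},\,\widehat{a}_{s}+m_{s+1})$.

4) Record $m_{0}$, and return the pair $(\widehat{c}_{0}-m_{0},\ \widehat{a}_{0}+m_{1}-m_{0})$. If $T=0$, return $(0,0)$.

Let $u_{j}(x)$ be the mean of the number $m_{0}$ recorded at level $j+1$. Our approximation to $e$ is $u=u_{0}+\dots +u_{L-1}$.

The number $m_{0}$ is the cost paid by someone who sees the whole path in advance. The first lemma limits the value of this foresight.

\begin{lemma}
\label{halving}Suppose that $e\leq \delta $ everywhere. Along a path from $x$, put $A_{s}=\sum_{t<s}a(x_{t})$ and $m=\min_{s}(c(x_{s})+A_{s})$. Then $e(x)-Em\leq \delta /2$.
\end{lemma}

\textbf{Proof}: By (\ref{cost}), $e(x_{s})+A_{s}$ is a submartingale. Fix $0<y<e(x)$. Let $\nu $ be the first $s$ at which $e(x_{s})+A_{s}\leq y$, or $A_{s+1}>y$, or the path terminates. Then $A_{\nu }\leq y$. If $e(x_{\nu })+A_{\nu }>y$, then $m>y$, because $c\geq e$ up to time $\nu $ and $A_{s}>y$ afterwards. Hence
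\begin{equation*}
e(x)\leq E[e(x_{\nu })+A_{\nu }]\leq y+\delta \Pr (m>y).
\end{equation*}
Integration in $y$ gives $Em\geq e(x)^{2}/(2\delta )$. Finally, $e-e^{2}/(2\delta )\leq \delta /2$. QED.

\begin{lemma}
\label{tree}Suppose that the expected number of states on a path is at most $H$ from every starting state, and that $K\geq (2H(L+1)2^{L})^{2}$. Then $u\geq 0$ and $0\leq e-u\leq 2D2^{-L}$. At nonterminal states, $u\leq a+Pu$.
\end{lemma}

\textbf{Proof}: By induction, a sample of level $j$ lies in $[0,D]\times \lbrack 0,(j+1)D]$. Let $(c_{j},a_{j})$ be its mean, and let $e_{j}\geq 0$ solve (\ref{cost}) for these costs. Step 4 and the Markov property give
\begin{equation*}
c_{j+1}=c_{j}-u_{j},\qquad a_{j+1}=a_{j}+Pu_{j}-u_{j},
\end{equation*}
the second identity holding at nonterminal states. So $e_{j}-u_{j}$ solves (\ref{cost}) at level $j+1$, and therefore $e_{j+1}=e_{j}-u_{j}$.

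Replacing the averages in step 2 by their means changes $Em_{0}$ by at most $H(j+2)D/\sqrt{K}\leq D2^{-L-1}$. Lemma \ref{halving} then yields
\begin{equation*}
\sup e_{j+1}\leq \tfrac{1}{2}\sup e_{j}+D2^{-L-1}.
\end{equation*}
Since $e_{0}\leq D$, we obtain $0\leq e-u=e_{L}\leq 2D2^{-L}$. The last claim follows from $a+Pu-u=a_{L}\geq 0$. QED.

\medskip

\textbf{Proof of Theorem \ref{bermudan} for }$h=0$: Take $D=1$, $H=N+1$, $L=k$ and $K=(2H(L+1)2^{L})^{2}$. Then $V\leq 1-u\leq V+\varepsilon /2$. One sample of each level gives an unbiased estimate of $u$ with values in $[0,L]$. Average $CL^{2}/\varepsilon ^{2}$ such estimates. Each uses at most $L(2HK)^{L}$ points, and the positions of the points do not depend on the payoff. QED.

\section{Refining the Grid}

The tree of Section 3 branches at every date. A rough solution can show that most dates are not worth branching at. We use this to gain many digits of accuracy at a time, with little branching.

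A \emph{test} is a random procedure that accepts or rejects a state and always accepts at maturity. Running it independently at each date of a path produces a random set $S$ of dates. Let $V^{S}$ be the value when exercise is restricted to $S$, computed before the current state is tested. Put $\rho (S)=\sup (V-V^{S})$. Stopping times may depend on past and present test results and on independent random numbers.

Suppose that $U\geq PU$ and $V\leq U\leq V+\delta $. Along a path that starts at $x$ on date $t$, define
\begin{gather*}
A_{s}=\sum_{t\leq i<s}(U-PU)(X_{i}),\qquad Y_{s}=(U-Z)(X_{s})+A_{s}, \\
F_{s}=\min \{Y_{i}:i\geq s,\ i\in S\}.
\end{gather*}
Then $Y\geq A\geq 0$, and $M_{s}=Z(X_{s})+Y_{s}$ is a martingale. The sequence $F$ is nondecreasing. It moves only at dates $s\in S$, where $F_{s+1}-F_{s}=(F_{s+1}-Y_{s})^{+}$. For $0<\eta \leq \delta $ and $t<N$, put
\begin{equation*}
b(x)=E\min \left( \eta ,(F_{t+1}-Y_{t})^{+}\right) ,\qquad \lambda =3\delta /\eta ^{2}.
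\end{equation*}
Form $S^{\prime }$ by keeping each date $s<N$ of $S$ with probability $q_{s}=\min (1,\lambda b(X_{s}))$, and keeping $N$.

\begin{lemma}
\label{thinning}(a) $\rho (S^{\prime })\leq 3\rho (S)+3\eta $.

(b) If $\tau $ is a stopping time with values in $S$, then the expected number of dates $s\in S^{\prime }$ with $s\leq \tau $ and $s<N$ is at most $\lambda (U(x)-EZ(X_{\tau })+\eta )$.
\end{lemma}

\textbf{Proof}: The event $s\leq \tau $ is decided before date $s$. So the expectation in (b) is at most
\begin{equation*}
\lambda E\sum_{s\leq \tau ,\,s<N}\min (\eta ,F_{s+1}-F_{s})\leq \lambda (EF_{\tau }+\eta )\leq \lambda (EY_{\tau }+\eta ).
\end{equation*}
Since $EY_{\tau }=U(x)-EZ(X_{\tau })$, this proves (b).

For (a), write $\rho =\rho (S)$ and $\rho ^{\prime }=\rho (S^{\prime })$. Let $\tau $ be the optimal rule in $S$, and put $y=Y_{\tau }+\eta $. Call a date $s\geq \tau $ \emph{eligible} if $s\in S$ and $Y_{s}<y$. Let $\nu $ be the first $s\geq \tau $ with $A_{s+1}\geq y$ or $s=N$. Then $A_{\nu }<y$, and no later date is eligible. Exercise at the first eligible date in $S^{\prime }$. If there is none, call this a failure, and act optimally in $S^{\prime }$ from date $\nu $ on.

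In a failure, $F$ rises from at most $y-\eta $ to at least $y$. The sum of $\min (\eta ,F_{s+1}-F_{s})$ over eligible dates is then at least $\eta $. Let $I_{s}$ indicate that $s<N$ is eligible and that no earlier eligible date lies in $S^{\prime }$. Because $(1-q_{s})b(X_{s})\leq q_{s}/\lambda $,
\begin{equation*}
\eta \Pr (\text{failure})\leq E\sum_{s}I_{s}(1-q_{s})b(X_{s})\leq \lambda ^{-1}E\sum_{s}I_{s}q_{s}\leq \lambda ^{-1}.
\end{equation*}

Let $w$ and $w^{\prime }$ be the values of acting optimally in $S$ and $S^{\prime }$ from date $\nu $, given the test results on that date. We have $PV^{S^{\prime }}\geq PV-\rho ^{\prime }$. If $\nu \in S\setminus S^{\prime }$, then $b(X_{\nu })<1/\lambda <\eta $. Since $F_{\nu +1}-Y_{\nu }\geq (Z-PU)(X_{\nu })$, this forces $Z<PU+\eta \leq PV+2\delta $ at $X_{\nu }$. So in all cases $w^{\prime }\geq w-\rho ^{\prime }-2\delta $.

Also $E(V(X_{\nu })-w)\leq \rho $. Indeed, if $\nu =\tau $, the date is in $S$ and $w\geq V^{S}(X_{\nu })$. If $\nu >\tau $, the date was chosen independently of its own test, and $w$ has conditional mean $V^{S}(X_{\nu })$.

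Exercise at an eligible date $s$ pays at least $M_{s}-y$. In a failure we use $V(X_{\nu })\geq M_{\nu }-y-\delta $. Optional stopping now gives
\begin{equation*}
V^{S^{\prime }}(x)\geq V^{S}(x)-\eta -\rho -\frac{3\delta +\rho ^{\prime }}{\lambda \eta }.
\end{equation*}
Hence $\rho ^{\prime }\leq 2\rho +2\eta +\rho ^{\prime }/3$, which is (a). QED.

\medskip

\textbf{Proof of Theorem \ref{bermudan} for }$h\geq 1$: Put $\ell =\lceil k/h\rceil $, $\delta _{i}=2^{-i\ell }$ and $Q=N/\varepsilon $. Note that $h\leq \ell $ and $k\leq h\ell \leq 2k$. ``Polynomial'' will mean at most $Q^{C}$.

We construct procedures $0,\dots ,h$. At any state, procedure $i$ uses at most $3^{i}$ rounds and returns a number of absolute value at most $1+Ci\ell $. Its mean $U_{i}$ satisfies
\begin{equation}
U_{i}\geq PU_{i},\qquad V\leq U_{i}\leq V+\delta _{i}.  \label{invariant}
\end{equation}
Procedure $0$ returns $1$. Given procedures $0,\dots ,i$, put
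\begin{equation*}
\eta =\delta _{i+1}/3^{h+2},\qquad \rho =2\cdot 3^{h}\eta ,\qquad \zeta =\eta /(3N),\qquad \lambda _{j}=3\delta _{j}/\eta ^{2}.
\end{equation*}
The reciprocals of $\eta $ and $\zeta $ are polynomial.

\emph{Step 1: tests.} Let $S_{0}$ contain all dates. For $j\leq i$, obtain $S_{j+1}$ from $S_{j}$ by Lemma \ref{thinning}, applied with $U_{j}$, $\delta _{j}$ and $\eta $. We estimate $b$ from polynomially many paths. At each of their states we evaluate $Z$, run the test for $S_{j}$, and estimate $U_{j}$ and $PU_{j}$ by polynomially many calls of procedure $j$. Since $b$ is a Lipschitz function of these inputs, the probability of keeping a date can be brought within $\zeta $ of its ideal value.

This error adds at most $N\zeta $ to each bound of the lemma. So $\rho (S_{j+1})\leq 3\rho (S_{j})+4\eta $, and $\rho (S_{i+1})\leq \rho $. All the calls can start together. The test for $S_{j+1}$ therefore takes at most $3^{j}$ rounds.

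\emph{Step 2: cutting long paths.} For each $j\leq i$ and each date $s<N$ in $S_{j+1}$, toss a coin with probability of heads
\begin{equation*}
\kappa _{j}=\eta /(6h\lambda _{j}\delta _{j}^{2}).
\end{equation*}
The toss comes after the exercise decision. On heads the path is \emph{cut}: it ends on date $s+1$, and the holder receives $U_{i}(X_{s+1})$. Let $V^{\ast }$ be the value with these cuts and with exercise restricted to $S_{i+1}$. We claim that
\begin{equation}
V-\rho \leq V^{\ast }\leq V+\eta .  \label{star}
\end{equation}

The left inequality holds because a cut can only help the holder. For the right one, take the optimal rule, and after a cut continue optimally in $S_{i+1}$ on the uncut path. This defines a stopping time $\tau $ in $S_{i+1}$ with
\begin{equation*}
EZ(X_{\tau })\geq V^{\ast }(x)-\delta _{i}-\rho \geq U_{j}(x)-4\delta _{j}\qquad (j\leq i).
\end{equation*}
By Lemma \ref{thinning}(b), the expected number of tosses of coin $j$ is at most $6\lambda _{j}\delta _{j}$. A cut therefore has probability at most $\sum_{j\leq i}\eta /(h\delta _{j})\leq \eta /\delta _{i}$. A cut pays at most $V+\delta _{i}$, so (\ref{star}) follows.

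\emph{Step 3: the new procedure.} Observe the path only at dates in $S_{i+1}$ and at the state where it is cut. This gives an \emph{embedded} Markov chain with operator $P^{\ast }$. Its expected length is at most $H=1+1/\kappa _{i}$.

Let $e^{\ast }$ be $U_{i}$ minus the value of the embedded problem. It solves (\ref{cost}) with $a=U_{i}-P^{\ast }U_{i}\geq 0$, with $c=U_{i}-Z$ at accepted states, and with $c=0$ at cut states. Moreover, $0\leq e^{\ast }\leq D:=2\delta _{i}$. So truncating $c$ and $a$ at $D$ does not change $e^{\ast }$.

As samples of level $0$, use estimates of the truncated costs that lie in $[0,D]$ and have mean absolute error at most $\zeta $. They need polynomially many simultaneous calls of procedure $i$ and of the tests. The solution of (\ref{cost}) for their means is within $(N+1)\zeta $ of $e^{\ast }$. Apply Lemma \ref{tree} with the least $L$ such that $2D2^{-L}\leq \eta $. We have $L\leq C\ell $, and we can take $K\leq 2^{C\ell }$. The resulting function $u$ satisfies
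\begin{equation*}
u\geq 0,\qquad |u-e^{\ast }|\leq \eta +(N+1)\zeta ,\qquad u\leq U_{i}-P^{\ast }U_{i}+\zeta +P^{\ast }u,
\end{equation*}
the last at nonterminal states. It vanishes at cut states.

At an embedded state with date $t$, put $f=U_{i}-u+(N-t)\zeta $. Then $f\geq P^{\ast }f$. Let $R(x)$ be the mean of $f$ at the first embedded state of a path from $x$; that state is $x$ itself if $x$ is accepted.

We have $R\leq U_{i}+(N-t)\zeta $, and the right side is the value of $f$ at a cut state. Whatever the tests show at $x$, the mean of $f$ at the first embedded state \emph{after} $x$ is therefore at least $PR(x)$. Together with $f\geq P^{\ast }f$, this gives $R\geq PR$.

Also $|R-V^{\ast }|\leq \eta +(2N+1)\zeta \leq 2\eta $, so $|R-V|\leq \rho +3\eta \leq \delta _{i+1}/2$. Thus $U_{i+1}=R+\delta _{i+1}/2$ satisfies (\ref{invariant}). Procedure $i+1$ estimates it without bias. It finds the first embedded state and there takes one call of procedure $i$ and one sample of each level $1,\dots ,L$.

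\emph{Step 4: rounds and size.} We must find the embedded states without testing the $L$ generations of paths one after another. First simulate a full tree $\mathcal{T}_{0}$. It consists of a main path and $L$ further generations, with $K$ new paths attached at each state of each path of the preceding generation. It has at most $Q^{C\ell }$ nodes.

For $j=0,\dots ,i$ in turn, complete the test for $S_{j+1}$ at all nodes of $\mathcal{T}_{j}$, and toss coin $j$ where required. The first state of an attached path counts as accepted. Discard everything beyond a cut state, and discard the paths attached at rejected states. Call the remainder $\mathcal{T}_{j+1}$. A surviving path keeps attached paths at no more than $1+1/\kappa _{j}$ states in expectation. Since $1/\kappa _{j}\leq 2^{C\ell (i-j+1)}$,
\begin{equation*}
E|\mathcal{T}_{j+1}|\leq (N+1)\,2^{C\ell ^{2}(i-j+1)}.
\end{equation*}
Finally, make the samples of level $0$ and the call of procedure $i$ on $\mathcal{T}_{i+1}$, all at once. The number of rounds is at most $\sum_{j\leq i}3^{j}+3^{i}\leq 3^{i+1}$.

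Let $n_{j}$ bound the expected cost of procedure $j$ and of the test for $S_{j+1}$, uniformly in the state and in $i$. The preceding bounds allow us to take $n_{0}\leq Q^{C}$ and
\begin{equation*}
n_{i+1}\leq Q^{C\ell }+Q^{C}\sum_{j=0}^{i}2^{C\ell ^{2}(i-j+1)}n_{j}.
\end{equation*}
By induction, $n_{i}\leq Q^{C^{\prime }\ell }(Q2^{\ell ^{2}})^{C^{\prime }i}$ for a larger absolute constant $C^{\prime }$. Since $h\leq \ell $ and $h\ell \leq 2k$, it follows that $n_{h}\leq Q^{C\ell }$.

We have $\delta _{h}\leq \varepsilon /4$. The average of polynomially many simultaneous calls of procedure $h$ is therefore within $\varepsilon $ of $V(X_{0})$ with probability at least $7/8$. Abandon the run if its cost would exceed eight times the bound on its mean. QED.

\section{Lower Bound}

Suppose that a coin affects the continuation value. Learning its result just before an exercise date is worth more than learning it just after. To distinguish the two cases, a grid needs two paths that separate exactly on that date. We repeat this device and conceal the dates. Discovering them will require solving a smaller pricing problem, and using them will require solving another. The number of rounds thus multiplies with each layer.

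\subsection*{A hidden chain}

Fix integers $h\geq 1$ and $s\geq 2$, and put $J=3^{s}$. A \emph{block} consists of $s$ \emph{windows} of $J+1$ steps each, followed by one closing step. The windows are numbered backward, $s,\dots ,1$. Define
\begin{equation*}
g_{0}=1/(3J),\quad v_{0}=0,\qquad g_{i}=g_{i-1}/16,\quad v_{i}=v_{i-1}+Jg_{i-1}.
\end{equation*}

A block starts with a bit and with independent \emph{hidden dates} $t_{s},\dots ,t_{1}$, uniform on $\{1,\dots ,J\}$. Between windows the chain is either \emph{live} with a bit $\theta $ or \emph{settled} at a number $p$. It starts live, and once settled it stays so for the rest of the block.

In window $i$, write $t=t_{i}$, $v=v_{i-1}$ and $g=g_{i-1}$. Exercise on date $j\in \{1,\dots ,J\}$ of the window pays
\begin{equation*}
z_{j}=v+(J-j+\tfrac{1}{4})g,
\end{equation*}
and other dates pay nothing. A chain that enters the window live moves as follows.

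1) On the step to date $t$, it settles at $2v_{i}-z_{t}$ with probability $1/2$.

2) Otherwise a fair bit $\beta $ is drawn. This happens on the step to date $t$ if $\theta =1$, and on the step to date $t+1$ if $\theta =0$.

3) On the step to date $J+1$, an unsettled chain settles at $v+2(J-t)g$ with probability $1/2$. Otherwise it remains live, with the new bit $\beta $.

The closing step draws an output bit, which equals one with probability $p$. For a live chain we put $p=\theta g_{0}$. All these probabilities are at most $2v_{s}<1$.

Suppose that the holder observes the chain and receives the output bit if he has not exercised. We claim that a live state before window $i$ is worth $v_{i}+\theta g_{i}$. This is true for $i=0$, meaning after the last window.

The payoffs in windows $i,\dots ,1$ are at most $v_{i}$. So a settled chain is always worth its number $p$. By induction, an unsettled chain after date $t$ is worth $z_{t}+(\beta -\frac{1}{2})g/2$, which exceeds all later payoffs in the window. On date $t$ it is therefore worth $z_{t}+g/8$ on average if $\beta $ is known, and $z_{t}$ if not. Averaging with the outcome of move 1 gives $v_{i}+\theta g/16$. This exceeds all earlier payoffs in the window, and the claim follows.

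Now join $h$ blocks. The output of each is the starting bit of the next, and the last output is the terminal payoff. If the remaining blocks are worth $w+\gamma \theta $, replace each $z_{j}$ in the preceding block by $w+\gamma z_{j}$. All payoffs stay in $[0,1]$. The whole chain has $N=h(s(J+1)+1)$ steps and is worth
\begin{equation}
w+\gamma \theta ,\qquad \gamma =g_{s}^{h}=(3\cdot 48^{s})^{-h},  \label{gap}
\end{equation}
where $\theta $ is the initial bit and $w$ is a constant. The early payoffs are deterministic. Only the terminal payoff carries information.

\subsection*{The option}

Take a tree of depth $N$ in which each nonterminal node has $B=\lceil (200N/\gamma )^{2}\rceil $ children. Give the root a fair bit $\theta $, and draw the state of each child independently from the transition law of the chain. Each leaf receives a bit. Consider the stopping problem in which the holder moves to a uniformly chosen child at every step.

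At each node, averaging over the $B$ children instead of the transition law adds at most $1/\sqrt{B}$ to the mean absolute error of the value. So the value of this problem differs from (\ref{gap}) by at most $N/\sqrt{B}\leq \gamma /200$ in the mean.

To turn the tree into a diffusion, use $N$ independent factors $dX^{j}=\sigma _{j}(t)dW^{j}$, starting at zero. Here $\sigma _{j}$ is the tent function with slopes $\pm 1$ supported on the middle third of $[(j-1)/N,j/N]$. This model satisfies (\ref{model}). If $\Phi $ is the normal distribution function, the numbers $\xi _{j}(x)=\Phi (18N^{3/2}x_{j})$ are independent and uniform at $x=X_{1}$.

Assign to $x$ the leaf $(\lceil B\xi _{1}\rceil ,\dots ,\lceil B\xi _{N}\rceil )$. Let $f(x)$ be the bit of this leaf multiplied by
\begin{equation*}
\min \Big(1,\ \frac{400N}{\gamma }\min_{j}\mathrm{dist}(B\xi _{j},\mathbb{Z})\Big).
\end{equation*}
Then $f$ is Lipschitz, and $f(X_{1})$ differs from the bit with probability at most $\gamma /200$. Let $\omega _{j}(t)$ be the tent of height one centered at $j/N$, with half-width $1/(3N)$. Let $\overline{z}_{j}$ be the early payoff after $j$ steps, and define
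\begin{equation*}
\pi (x,t)=\sum_{j<N}\overline{z}_{j}\omega _{j}(t)+f(x)\omega _{N}(t).
\end{equation*}

No factor moves on the support of $\omega _{j}$. So nothing is gained by exercising between the dates $j/N$. The American price thus differs from (\ref{gap}) by at most $\gamma /100$ in the mean, and by less than $\gamma /5$ with probability at least $0.95$.

The payoff has a Lipschitz constant $\Lambda $ with $N\leq \Lambda $ and $4\Lambda /\gamma \leq 2^{Csh}$. Therefore $\pi /\Lambda $ is admissible. A value of $\pi $ at any point reveals at most the bit of one leaf. Consequently, if $\varepsilon \leq \gamma /(4\Lambda )$, a pricing method with $n$ points and $r$ rounds yields a rule that reads at most $n$ leaves in $r$ rounds and finds $\theta $ with probability at least $0.7$. By fixing its random numbers, we may assume that the rule is deterministic.

\subsection*{What the leaves reveal}

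A node has \emph{rank} $m$ if a block starts there and $m$ blocks remain. Leaves have rank $0$. The \emph{successors} of a node $G$ of rank $m\geq 1$ are the nodes of rank $m-1$ below it.

Given a set $O$ of successors of $G$, we mark nodes in the block of $G$, working backward. A node at the end of window $1$ is marked if it has a child in $O$. A node at the start of window $i$ is marked if there are two marked nodes below it, at the end of that window, whose paths agree through date $t_{i}$ and differ on date $t_{i}+1$. We say that $O$ \emph{splits} $G$ if $G$ itself is marked.

\begin{lemma}
\label{count}Let $O\subset O^{\prime }$ be fixed, and let the hidden dates of $G$ be independent and uniform. The probability that $O^{\prime }$ splits $G$ while $O$ does not is at most $|O^{\prime }\setminus O|\,J^{-s}$.
\end{lemma}

\textbf{Proof}: Count the nodes marked under $O^{\prime }$ but not under $O$. There are at most $|O^{\prime }\setminus O|$ at the end of window $1$. Adding one path to a family of paths creates at most one new branching date. The marks at the end of window $i$ do not depend on $t_{i}$. So the expected count is divided by at least $J$ on passing to the start of each window. QED.

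\medskip

For a given set of read leaves, define the \emph{progress} $\varphi $ of each ranked node. For a leaf it is $1$ if the leaf has been read and $0$ otherwise. For higher ranks,
\begin{equation}
\varphi (G)=\tfrac{1}{2}\max_{G^{\prime }}\varphi (G^{\prime })+\tfrac{1}{2}\psi (G).  \label{progress}
\end{equation}
Here $G^{\prime }$ runs over the successors of $G$. The number $\psi (G)$ is the largest $y\in (0,1]$ such that $\{G^{\prime }:\varphi (G^{\prime })\geq y\}$ splits $G$, or zero if there is no such $y$. Call $G$ \emph{exposed} if $\varphi (G)=1$. Equivalently, its exposed successors split it. Call $G$ \emph{locked} if none of its successors is exposed.

\begin{lemma}
\label{hidden}Fix a set of leaves, and condition on all hidden dates. If $G$ is not exposed, the joint law of the chosen leaf bits below $G$ does not depend on the bit of $G$. If $G$ is locked, it does not depend on the hidden dates of $G$ either.
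\end{lemma}

\textbf{Proof}: Use induction on the rank; rank $0$ is trivial. Given the bits of the successors, the data below different successors are independent. The data below an unexposed successor do not depend on its bit. So the bit and dates of $G$ act only through the bits of the set $O$ of exposed successors. This proves the second claim.

For the first claim, we show that if a live node between windows is unmarked, the law of the bits of $O$ below it does not depend on its bit. At the end of window $1$ there are no such bits. Consider an unmarked live node at the start of window $i$. The coins in moves 1 and 3 are independent of the coins $\beta $, and their law does not depend on $\theta $. By induction, $\theta $ can act only through the values of $\beta $ at the marked nodes ending the window.

When $\theta =1$, these nodes share a coin exactly when their paths agree through date $t_{i}$. When $\theta =0$, they share one exactly when their paths agree through date $t_{i}+1$. Since the starting node is unmarked, the two partitions coincide. QED.

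\medskip

\textbf{Proof of the lower bound in Theorem \ref{main}}: Fix one round. Use the superscripts $-$ and $+$ for quantities before and after it, and put $\Delta =\varphi ^{+}-\varphi ^{-}\geq 0$. Let $q=s^{2}$, so that $J^{s}=3^{q}$. For a node $G$ of positive rank, put
\begin{equation*}
\Sigma (G)=\sum_{G^{\prime }}\Delta (G^{\prime })^{q}.
\end{equation*}
Both the maximum in (\ref{progress}) and $\psi (G)$ increase by at most $\max_{G^{\prime }}\Delta (G^{\prime })\leq \Sigma (G)^{1/q}$.

Condition on the transcript of the earlier rounds and on all hidden dates except those of $G$. This determines the leaves read in the present round, the values $\varphi ^{\pm }(G^{\prime })$, and whether $G$ was locked before the round. If it was not locked, the maximum in (\ref{progress}) already equals one. In that case $\Delta (G)\leq \frac{1}{2}\Sigma (G)^{1/q}$.

Suppose that $G$ was locked. A given transcript occurs exactly when a fixed set of leaves has specified bits. By Lemma \ref{hidden}, the probability of this does not depend on the dates of $G$. These dates are therefore still independent and uniform. For $0\leq y<y^{\prime }$, apply Lemma \ref{count} to $O=\{\varphi ^{-}>y\}$ and $O^{\prime }=O\cup \{\varphi ^{+}>y^{\prime }\}$. It gives
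\begin{equation*}
\Pr \left( \psi ^{-}(G)\leq y,\ \psi ^{+}(G)>y^{\prime }\right) \leq 3^{-q}\,\#\{G^{\prime }:\varphi ^{-}(G^{\prime })\leq y,\ \varphi ^{+}(G^{\prime })>y^{\prime }\}.
\end{equation*}
Multiply by $q(q-1)(y^{\prime }-y)^{q-2}$ and integrate over $0\leq y<y^{\prime }\leq 1$. The result is
\begin{equation*}
E(\psi ^{+}(G)-\psi ^{-}(G))^{q}\leq 3^{-q}\Sigma (G).
\end{equation*}
By Minkowski's inequality, the conditional $L^{q}$ norm of $\Delta (G)$ is at most $(\frac{1}{2}+\frac{1}{6})\Sigma (G)^{1/q}$.

In both cases $E\Delta (G)^{q}\leq (2/3)^{q}E\Sigma (G)$. Sum this over the nodes of each rank. At rank $0$ the sum of $\Delta ^{q}$ is at most $n$. Hence the expected progress of the root in one round is at most $(2/3)^{h}n^{1/q}$, and
\begin{equation*}
\Pr (\text{the root is exposed after }r\text{ rounds})\leq r(2/3)^{h}n^{1/q}.
\end{equation*}
If the root is not exposed, Lemma \ref{hidden} shows that $\theta $ is still a fair bit given the transcript and the hidden dates. Success with probability $0.7$ therefore requires
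\begin{equation}
r(2/3)^{h}n^{1/s^{2}}\geq 0.4.  \label{tradeoff}
\end{equation}

Choose the least $h$ with $0.4\,(6/5)^{h}\geq r$. Then $h\leq C\log 2r$, and (\ref{tradeoff}) gives $n\geq (5/4)^{hs^{2}}$. Next choose $s=\lfloor \log _{2}(1/\varepsilon )/(Ch)\rfloor $, with $C$ large enough that $\varepsilon \leq \gamma /(4\Lambda )$. The dimension $N$ is then at most $1/\varepsilon $. If $\varepsilon $ is small and $r\leq \varepsilon ^{-c}$, we have $s\geq 2$ and
\begin{equation*}
\log n\geq chs^{2}\geq c\,\frac{\log ^{2}(1/\varepsilon )}{\log 2r}.
\end{equation*}
QED.

\section{Application}

Consider puts with unit strike on the minimum, the maximum, or the arithmetic or geometric average of $d$ assets. Take maturity one and a Black--Scholes model with arbitrary correlations. Assume that the volatilities, the dividend yields and the nonnegative interest rate are bounded by a constant.

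These payoffs are 1-Lipschitz in the largest change of a log-price. Rounding the exercise time up to a multiple of $1/N$ therefore costs at most $C\sqrt{\log (2d)/N}$. Theorem \ref{bermudan} with $h=0$ prices each of these American options on a tree with
\begin{equation*}
\left( \frac{\log 2d}{\varepsilon }\right) ^{C\log (1/\varepsilon )}
\end{equation*}
nodes, for $\varepsilon \leq 1/2$ and $d\geq 2$. At fixed accuracy this is polylogarithmic in the number of assets.

The tree does not depend on the contract, so it can serve a whole book. Take the median over $C\log (2M)$ independent trees. By Hoeffding's inequality, any $M$ given contracts of this kind are then all priced within $\varepsilon $ with probability at least $3/4$.

The lower bound does not apply to these particular puts. Its contracts are notes that can be surrendered at scheduled prices and whose final payment is a complicated function of many fixings.

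\section{Conclusion}

For bounded Lipschitz payoffs of the diffusions (\ref{model}), a sparse random grid does remove the dimension from the number of points. The remaining dependence on accuracy is quasi-polynomial for a fixed grid, and no choice of interpolation changes this. In the range $r\leq \exp \sqrt{\log (1/\varepsilon )}$, the logarithm of the optimal grid size is inversely proportional to $\log 2r$.

Two questions are not settled here. I have not matched the lower bound for larger $r$. In addition, the hard model relies on factors that stop moving after their fixing dates. With constant volatilities, the smoothing of the heat kernel may permit a smaller fixed grid.

\section*{References}

\begin{description}
\item Aldous, D. (1981). Weak convergence and the general theory of processes. Unpublished manuscript.

\item AmaniHamedani, A., A. Aouad, S. I\c{s}\i k, T. Kesselheim, and A. Saberi (2026). Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

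\item Bartl, D., M. Beiglb\"{o}ck, and G. Pammer (2021). The Wasserstein space of stochastic processes. arXiv:2104.14245.

\item Belomestny, D., M. Kaledin, and J. Schoenmakers (2020). Semitractability of optimal stopping problems via a weighted stochastic mesh algorithm. \emph{Mathematical Finance} 30.

\item Broadie, M. and P. Glasserman (1997). Pricing American-style securities using simulation. \emph{Journal of Economic Dynamics and Control} 21.

\item Chen, N. and P. Glasserman (2007). Additive and multiplicative duals for American option pricing. \emph{Finance and Stochastics} 11.

\item Chen, Y. and D. A. Goldberg (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

\item Gonon, L. (2024). Deep neural network expressivity for optimal stopping problems. \emph{Finance and Stochastics} 28.

\item Haugh, M. B. and L. Kogan (2004). Pricing American options: A duality approach. \emph{Operations Research} 52.

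\item Hill, T. P. and R. P. Kertz (1983). Stop rule inequalities for uniformly bounded sequences of random variables. \emph{Transactions of the American Mathematical Society} 278.

\item Hoover, D. N. and H. J. Keisler (1984). Adapted probability distributions. \emph{Transactions of the American Mathematical Society} 286.

\item Kargin, V. (2005). Lattice option pricing by multidimensional interpolation. \emph{Mathematical Finance} 15. arXiv:math/0212251.

\item Longstaff, F. A. and E. S. Schwartz (2001). Valuing American options by simulation: A simple least-squares approach. \emph{Review of Financial Studies} 14.

\item Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity} 10.

\item Rogers, L. C. G. (2002). Monte Carlo valuation of American options. \emph{Mathematical Finance} 12.

\item Yang, J. and G. Li (2023). On sparse grid interpolation for American option pricing with multiple underlying assets. arXiv:2309.08287.
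\end{description}

\end{document}
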